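# Exact Limits of Sequential Coverage Certification in Conformal Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-constrained model selection asks which conformal pipelines keep their average conditional miscoverage below a target, with no assumption on the data stream. Practical pipelines approach that target as time grows, and existing theory does not decide whether they can be certified. We determine what any valid procedure can achieve on a given stream. Except with exponentially small probability, its realized confidence limits must enclose an independent Brownian motion at essentially the nominal level, and every monotone Brownian boundary can be approached. We also prove a substitution theorem: without changing the law of the data, any martingale with small bounded increments and no larger conditional variance can be made the estimation error, up to $O(t^{1/3}\log t)$. Consequently, for self-calibrating pipelines with nondegenerate misses, every valid model confidence set eventually retains the whole library, whatever the interval widths. Finally, we give necessary and sufficient conditions on the overcoverage that restores certification. Permanent certification is governed by Kolmogorov's integral test, and feedback reduces the required margin by exactly one half.

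## 1. Introduction

A conformal pipeline converts a forecaster into a stream of prediction sets with a prescribed miss rate $\tau$ (Vovk et al., 2005). A system that runs several pipelines must decide which of them cover often enough, and which of those is narrowest. Li and Zhu (2026) cast this decision as sequential inference. They call a pipeline feasible at time $t$ if its conditional miss probabilities have averaged at most $\tau$. Their confidence set contains the cheapest feasible pipelines at all times, under arbitrary dependence.

Their set contracts when the relevant pipelines stay a fixed distance from $\tau$. They also show that independent misses of probability exactly $\tau$ cannot be certified with high probability. The pipelines used in practice fall between these cases. Their margins vanish with time, and many of them adjust their sets in response to past misses. When a confidence set fails to separate such pipelines, it is unclear whether the procedure or the target is at fault. Another procedure might use the scores, the covariates, or a good model of the stream.

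We therefore study all valid procedures, including those designed with knowledge of the true law. Let $S_t$ be the observed number of excess misses, $A_t$ its conditional counterpart, and $V_t$ the sum of the conditional variances. Informally, we show that every valid procedure must behave as if

$$
A_t=S_t+W(V_t),\qquad W\text{ a Brownian motion independent of all the data}. \tag{1}
$$

This holds under each data law separately, and the resulting bounds have exact constants.

**Contributions.**

1. We characterize the confidence limits attainable for a running average of bounded conditional means. The lower bound holds for every procedure and every law, outside an exponentially rare event (Theorem 5.1). A finite-sample construction matches it (Proposition 4.1).
2. We show that the estimation error can be replaced by another martingale while the law of the data stays exactly the same (Theorem 5.3). It follows that no valid model confidence set contracts on a nondegenerate self-calibrating library (Theorem 5.6).
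3. We find the exact margins needed for recurrent and for permanent certification, with and without feedback (Theorem 5.7).

## 2. Related Work

**Running-average targets.** Howard et al. (2021) give confidence sequences for averages of conditional means. Such targets underlie sequential forecast comparison (Choe and Ramdas, 2024), sequential model confidence sets (Arnold et al., 2026), and bands for distribution functions (Mineiro and Howard, 2023; Hultberg et al., 2026). Brownian boundaries are known to be asymptotically sufficient (Robbins and Siegmund, 1970; Waudby-Smith et al., 2024). We show that they are necessary along the realized path.

**Lower bounds in sequential inference.** Farrell (1964) establishes the iterated-logarithm cost of testing a fixed parameter. Ramdas et al. (2020) relate admissible anytime-valid inference to nonnegative martingales. The closest result is the boundary theorem of Li and Zhu (2026), together with their $\Delta^{-2}$ sample-size bound at a fixed margin $\Delta$. Those bounds need validity only under i.i.d. laws. We use the full validity that their procedure promises, and obtain bounds for adaptive pipelines and vanishing margins.

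**Online conformal prediction.** Adaptive conformal inference (ACI) and quantile tracking control the observed number of misses on every stream (Gibbs and Candès, 2021; Angelopoulos et al., 2023). Gui et al. (2026) and Liu (2026) study the cost of enforcing such constraints. Fang (2026) constructs prediction sets that control running averages of conditional miscoverage. We ask what an evaluator can establish about a given pipeline.

**Proof techniques.** Conditioning on a rare event and bounding the relative entropy is a standard route to strong converses (Marton, 1986). Hiding a drift without changing the observed law is the idea behind Kyle's (1985) insider model. We implement it by posterior matching (Shayevitz and Feder, 2011) and the transformation of Rosenblatt (1952). Tangent sequences come from decoupling theory (de la Peña and Giné, 1999).

## 3. Setup and Target

There are $M$ pipelines and one coverage constraint with threshold $\tau\in(0,1)$. In round $t$ the analyst receives a *record* $Z_t$ in a standard Borel space. It may contain outcomes, covariates, scores, and the sets and costs issued for the next round. It determines the vector of miss indicators $B_t$. Our theorems use only that $B_t\in[0,1]^M$, so they also cover bounded losses and rescaled loss differences.

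For a filtration $(\mathcal G_t)$ to which the records are adapted, put $p_t=\mathbb E[B_t\mid\mathcal G_{t-1}]$ and

$$
S_t=\sum_{s\le t}(B_s-\tau),\qquad A_t=\sum_{s\le t}(p_s-\tau),\qquad R_t=S_t-A_t,\qquad V_t=\sum_{s\le t}\operatorname{Cov}(B_s\mid\mathcal G_{s-1}).
$$

The martingale $R_t$ is the estimation error. Unless another filtration is named, $\mathcal G_t=\sigma(Z_1,\dots,Z_t)$. Pipeline $m$ is *feasible* at time $t$ if $A_{m,t}\le0$. The *oracle set* consists of the feasible pipelines with the least observed average cost.

**Definition 3.1 (Procedure).** A procedure is a sequence of sets $\mathcal C_t=\mathcal C_t(Z_1,\dots,Z_t)\subseteq\mathbb R^M$ with Borel graphs. It has level $\delta\in(0,1)$ if, under every law of the records,

$$
\mathbb P(\forall t\ge1:\ A_t\in\mathcal C_t)\ge1-\delta. \tag{2}
$$

Any rule that reports certified pipelines, possibly feasible pipelines, or a model confidence set defines a procedure. Take $\mathcal C_t$ to be the set of values of $A_t$ for which the report is correct. Random seeds, if used, are part of the record. Applying (2) to a point mass shows that $S_t\in\mathcal C_t$ always.

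When $M=1$, define the half-widths

$$
w_t^+=\sup\mathcal C_t-S_t,\qquad w_t^-=S_t-\inf\mathcal C_t,
$$

which lie in $[0,\infty]$. The procedure *certifies* the pipeline at time $t$ if $S_t+w_t^+\le0$.

**Lemma 3.2.** A level-$\delta$ procedure satisfies (2) in every filtration to which the records are adapted.

Thus we may use hidden variables in the proofs, although validity is assumed only for the filtration of the records.

## 4. Brownian Confidence Sequences

Let $M=1$, and let $W$ be a standard Brownian motion. For nondecreasing functions $b^\pm:[0,\infty)\to[0,\infty]$, define

$$
\Psi(b)=\mathbb P\big(\exists u\ge0:\ W(u)\notin[-b^-(u),\,b^+(u)]\big).
$$

Choose $\eta\in(0,1)$ and predictions $\hat p_t\in[0,1]$ based on earlier records. Set

$$
\widehat V_t=\sum_{s\le t}(B_s-\hat p_s)^2+\sqrt t\,\Big(10+\log\frac{2t^2}{\eta}\Big),\qquad
\mathcal C_t=\big[S_t-b^-(\widehat V_t),\ S_t+b^+(\widehat V_t)\big]. \tag{3}
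$$

**Proposition 4.1.** Under every law, the probability that (3) ever excludes $A_t$ is at most $\Psi(b)+\eta$. Under a law for which $\hat p_t=p_t$, almost surely $\widehat V_t=V_t+O(\sqrt t\log t)$.

This is a finite-sample form of the classical embedding argument, included to show that our lower bounds are attained. For a library, apply it to each pipeline at level $\delta/M$. Then use the projection rule of Li and Zhu: keep each possibly feasible pipeline that costs no more than every certified one.

## 5. Theoretical Guarantees

### 5.1 Brownian boundaries are necessary

Let $M=1$. Holding the records fixed, and taking $W$ independent of them, define

$$
\Psi_{n,\varepsilon}=\mathbb P_W\Big(\exists t\le n,\ \exists u\le V_t:\ W(u)\notin\big[-w_t^--\varepsilon\sqrt n,\ w_t^++\varepsilon\sqrt n\big]\Big).
$$

This is the Brownian error probability of the limits that the procedure actually reported, after a small enlargement.

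**Theorem 5.1.** For each $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, such that for every level-$\delta$ procedure, every law $Q$ of the records, and every $n$,

$$
Q\big(\Psi_{n,\varepsilon}>\delta+\varepsilon\big)\le Ce^{-cn}.
$$

Conversely, if $\Psi(b)<\delta$, Proposition 4.1 attains the rescaled boundary $\sqrt n\,b(\cdot/n)$ under $Q$, with a clock error of $O(\sqrt n\log n)$. On the scale $\sqrt n$, the attainable half-widths are therefore exactly those lying outside a monotone Brownian boundary of level $\delta$.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 5.2.** For $\varepsilon,v>0$ there are $c,C>0$, depending only on $(\delta,\varepsilon,v)$, such that for every level-$\delta$ procedure, every $Q$, and every $n$,

$$
Q\big(V_n\ge vn,\ \ w_n^+<(z_{\delta/2}-\varepsilon)\sqrt{V_n}\big)\le Ce^{-cn}.
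$$

The constant $z_{\delta/2}$ cannot be increased under any $Q$ for which $V_n/n$ converges in probability to a constant greater than $v$.

A certificate thus needs a deficit of about $z_{\delta/2}\sqrt{V_n}$ misses, even if the data are inspected only once. A test valid only for i.i.d. misses uses $z_\delta$.

### 5.2 Substituting the estimation error

Let $M$ be arbitrary, and use the maximum norm on $\mathbb R^M$. Let $(\mathcal G_t)$ be generated by standard Borel random elements $X_0,X_1,\dots$, with the records adapted. Call a martingale $N$ with $N_0=0$ *admissible* if:

- $\|\Delta N_t\|\le2$;
- $\operatorname{Cov}(\Delta N_t\mid\mathcal G_{t-1})=r_t\operatorname{Cov}(B_t\mid\mathcal G_{t-1})$ for a predictable $r_t\in[0,1]$;
- $\operatorname{Cov}(B_t,\Delta N_t\mid\mathcal G_{t-1})$ is symmetric.

For $M=1$, the last two conditions say only that the conditional variance of $\Delta N_t$ is at most that of $B_t$.

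**Theorem 5.3 (Substitution).** For every admissible $N$, there is a probability space carrying a copy of $(Z,N)$ with the same joint law, and a filtration $(\mathcal H_t)$ to which $Z$ is adapted, such that the estimation error $R^{\mathcal H}$ in this filtration satisfies

$$
\mathbb P\Big(\forall t\ge1:\ \|R^{\mathcal H}_t-N_t\|\le C_M\,t^{1/3}\log\frac{et}{\eta}\Big)\ge1-\eta\qquad\text{for all }\eta\in(0,1).
$$

The constant $C_M$ depends only on $M$.

**Corollary 5.4.** For every level-$\delta$ procedure and every admissible $N$,

$$
\mathbb P\Big(\forall t\ge1:\ \operatorname{dist}(S_t-N_t,\mathcal C_t)\le C_M\,t^{1/3}\log\frac{et}{\eta}\Big)\ge1-\delta-\eta.
$$

Moreover, whatever the value of $\delta<1$,

$$
\operatorname{dist}(S_t-N_t,\mathcal C_t)=O(t^{1/3}\log t)\qquad\text{almost surely}. \tag{4}
$$

Two choices of $N$ are central. The *reflection* $N=-R$ reverses the sign of the error. For the second, given the entire record sequence, draw $B_1',B_2',\dots$ independently, with $B_s'$ following the law of $B_s$ given $Z_1,\dots,Z_{s-1}$. The *tangent sum* is

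$$
R_t'=\sum_{s\le t}(B_s'-p_s).
$$

It is admissible for $X_t=(Z_t,B_t')$, with $r_t=1$ and zero cross-covariance. Given all the records, it has independent increments and covariance $V_t$. This choice makes (1) precise over an infinite horizon.

**Corollary 5.5.** Let $M=1$, and suppose that $\liminf V_t/t>0$ almost surely. For a procedure of any level, put $y_j=\min_{2^j\le t<2^{j+1}}w_t^+/\sqrt{V_t}$ for large $j$. Then $\sum_j\Phi(-y_j)<\infty$ almost surely.

Every valid procedure therefore spends a summable error budget across time scales on almost every path. In particular, for each $\varepsilon>0$, we have $y_j\ge(1-\varepsilon)\sqrt{2\log j}$ outside a set of indices of density zero.

### 5.3 Self-calibrating libraries

ACI keeps $S_{m,t}$ bounded on every stream (Gibbs and Candès, 2021, Proposition 4.1). Such accurate calibration prevents comparison.

**Theorem 5.6.** Suppose that, almost surely under $Q$, $\|S_t\|=O(\sqrt t)$ and $\liminf\lambda_{\min}(V_t)/t>0$. Then, for every procedure of any level $\delta<1$, almost surely $\mathcal C_t$ meets every open orthant for all sufficiently large $t$.

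In particular, from some time onward no pipeline is certified, none is ruled infeasible, and the model confidence set contains all $M$ pipelines.

The variance condition excludes streams on which a linear combination of the misses is nearly predictable. There is no condition on costs, so an arbitrarily wide pipeline must also be retained.

### 5.4 The coverage boundary

We now ask how much overcoverage removes this obstruction. Let $M=1$, let $h:[1,\infty)\to(0,\infty)$ be continuous and monotone, and fix $\sigma>0$ and $\kappa\in(0,1/2)$. Consider a law $Q$ under which, almost surely,

$$
V_t=\sigma^2t+O(t^{1-\kappa}).
$$

We distinguish two ways of maintaining the cumulative margin $\mu(t)=\sigma\sqrt t\,h(t)$:

- *Open loop:* $A_t=-\mu(t)+O(t^{1/2-\kappa})$ almost surely. The conditional miss probabilities follow a schedule.
- *Tracking:* $S_t=-\mu(t)+O(t^{1/2-\kappa})$ almost surely. Feedback makes the observed misses follow the schedule.

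Certification is *recurrent* if it occurs at infinitely many times, and *permanent* if it occurs at all sufficiently large times. Write

$$
I(g)=\int_1^\infty\big(1+g(t)\big)e^{-g(t)^2/2}\,\frac{dt}{t}.
$$

**Theorem 5.7.** The following conditions are necessary and sufficient.

| | Recurrent certification | Permanent certification |
|---|---|---|
| Open loop | $\limsup_{t\to\infty}h(t)\sqrt{\log\log t}=\infty$ | $I(h/2)<\infty$ |
| Tracking | $h$ is unbounded | $I(h)<\infty$ |

When a condition holds, for every $\delta\in(0,1)$ some level-$\delta$ procedure achieves the stated certification with $Q$-probability one. When it fails, every procedure of any level $\delta<1$ achieves it with $Q$-probability zero.

To first order, permanent certification needs a margin of $\sigma\sqrt{2t\log\log t}$ with tracking, and twice that in open loop. For recurrent certification the comparison reverses. The critical scale is $\sqrt t$ with tracking, but only $\sqrt{t/\log\log t}$ in open loop.

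Suppose that the pipeline competes with a costlier one that never misses. Reporting it as the only possible oracle is then the same as certifying it. Theorem 5.7 therefore also gives the exact conditions for singleton identification in the two-candidate problem of Li and Zhu.

## 6. Examples

**Confidence intervals.** At $\delta=0.05$, the optimal one-sided multiplier of $\sqrt{V_n}$ is $1.960$, against $1.645$ under an i.i.d. assumption. The optimal symmetric two-sided multiplier is the $0.95$ quantile of $\sup_{u\le1}|W(u)|$. This is about $2.241$, against $1.960$. The same constants apply to forecast comparison with bounded score differences.

**Online conformal prediction.** On exchangeable data, smoothed online conformal prediction at deterministic levels $\tau_t$ has independent Bernoulli$(\tau_t)$ misses (Vovk et al., 2005). Let the record consist of these misses, and take $\tau_t=\tau-a/\sqrt t$ for large $t$, with $a>0$. This is the open-loop case with constant $h$. The pipeline can be certified recurrently, but not permanently. A tracking pipeline with the same schedule and $\liminf V_t/t>0$ is certified only finitely often.

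**Restoring oracle recovery.** For scores in $[0,1]$, update each pipeline's score threshold by $q_{t+1}=q_t+\gamma(B_t-\tau_t)$, where $\tau_t=\tau-\mu(t)+\mu(t-1)$ for large $t$. Take

$$
\sigma^2=\tau(1-\tau),\qquad h(t)^2=2\log\log t+4\log\log\log t,
$$

so that $I(h)<\infty$. The thresholds stay bounded, and hence $S_t=-\mu(t)+O(1)$ on every stream. With $\hat p_t=\tau$, the sum in (3) equals $\sigma^2t+(1-2\tau)S_t$. The boundary in Appendix B.6 then certifies every pipeline after a deterministic time. From that time on, with probability at least $1-\delta$, the projection rule returns exactly the oracle set.

## 7. Conclusion

We identified the attainable confidence limits for prefix-average conditional coverage under each data law. The failure to separate self-calibrating pipelines belongs to this target, and no valid procedure avoids it. A vanishing coverage margin restores identification, and its size is determined exactly in the open-loop and tracking regimes. Optimal joint regions for several pipelines, and the best remainder in Theorem 5.3, remain open.

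## References

Angelopoulos, A. N., Candès, E. J., Tibshirani, R. J. (2023). Conformal PID control for time series prediction. *NeurIPS*.

Arnold, S., Gavrilopoulos, G., Schulz, B., Ziegel, J. (2026). Sequential model confidence sets. arXiv:2404.18678.

Choe, Y. J., Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research* 72.

Darling, D. A., Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23.

de la Peña, V. H., Giné, E. (1999). *Decoupling*. Springer.

Fang, C. (2026). Anytime valid conformal prediction on streaming time series. arXiv:2611.20905.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. *Z. Angew. Math. Mech.* 21.

Gibbs, I., Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

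Gui, Y., Barber, R. F., Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Howard, S. R., Ramdas, A., McAuliffe, J., Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.

Hultberg, B., Zachariah, D., Ribeiro, A. H. (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.

Itô, K., McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Li, J., Zhu, H. (2026). Sequential confidence sets for coverage-constrained conformal model selection. arXiv:2609.28522.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32.

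Mineiro, P., Howard, S. R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.

Ramdas, A., Ruf, J., Larsson, M., Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Robbins, H., Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* 23.

Shayevitz, O., Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory* 57.

Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp.* II.

Vovk, V., Gammerman, A., Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H., Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.

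## Appendix A. Notation and Classical Tools

Write $\ell(t)=\log\log(t+16)$, which exceeds one for $t\ge1$.

**Skorokhod embedding** (Strassen, 1967). Let $Y$ be a real martingale with $Y_0=0$, increments bounded by one, and predictable variation $\langle Y\rangle$. It can be realized together with a Brownian motion $W$ and times $0=T_0\le T_1\le\cdots$ such that

$$
\begin{gathered}
Y_t=W(T_t),\qquad |W(u)-Y_{t-1}|\le1\ \text{ on }[T_{t-1},T_t],\\
\mathbb E[\Delta T_t\mid\text{past}]=\Delta\langle Y\rangle_t,\qquad \mathbb E[e^{\Delta T_t}\mid\text{past}]\le7.
\end{gathered} \tag{5}
$$

At each step, embed the conditional law of the increment by Skorokhod's two-point rule, and then draw the record given that increment. This preserves the one-step conditional laws of the records. The last bound holds because $\Delta T_t$ is at most an exit time from $[-1,1]$, whose exponential moment is $1/\cos\sqrt2$.

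Suppose that $\zeta_t$ is adapted, has nonpositive conditional mean, and satisfies $|\zeta_t|\le\max(\Delta T_t,1)$. For $\lambda\in(0,1]$, the inequality $e^{\lambda x}\le1+\lambda x+\lambda^2e^{|x|}$ gives $\mathbb E[e^{\lambda\zeta_t}\mid\text{past}]\le e^{10\lambda^2}$. Markov's inequality with $\lambda=t^{-1/2}$, followed by a union bound, yields

$$
\mathbb P\Big(\exists t:\ \sum_{s\le t}\zeta_s>\sqrt t\,\big(10+\log(2t^2/\eta)\big)\Big)\le\eta. \tag{6}
$$

Taking $\zeta_t=\pm(\Delta T_t-\Delta\langle Y\rangle_t)$ shows that $T_t-\langle Y\rangle_t=O(\sqrt t\log t)$ almost surely. For deterministic $d_t\ge1$, Brownian increments over subintervals of $[0,2t]$ of length $d_t$ are almost surely $O(\sqrt{d_t\log t})$. Hence

$$
Y_t=W(\langle Y\rangle_t)+O(t^{1/3})\qquad\text{almost surely}. \tag{7}
$$

**Kolmogorov's test** (Itô and McKean, 1965). Let $g\ge0$ be continuous and nondecreasing. The probability that $W(u)>\sqrt u\,g(u)$ for arbitrarily large $u$ is zero if $I(g)<\infty$, and one otherwise. Finiteness of $I(g)$ is unaffected by rescaling time. For $g\ge1$, it is also unaffected by replacing $g$ with either of the nondecreasing functions $g\pm1/g$.

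**Darling–Erdős theorem** (1956). Let $G_n=\sup_{\sqrt n\le u\le n}W(u)/\sqrt u$. There are constants $a_n\sim\sqrt{2\ell(n)}$ such that $\sqrt{\ell(n)}\,(G_n-a_n)$ is tight.

**Gebelein's inequality** (1941). If $X$ and $Y$ are jointly normal with correlation $\rho$, then square-integrable functions of $X$ and of $Y$ have correlation at most $|\rho|$.

## Appendix B. Proofs

### B.1 Hidden variables and validity

*Proof of Lemma 3.2.* Let $K_t$ be the conditional law of $Z_t$ given $\mathcal G_{t-1}$. It takes values in a standard Borel space, and $Z_t$ has law $K_t$ given $(K_{\le t},Z_{<t})$. Represent the conditional law of $K_t$ given $(K_{<t},Z_{<t})$ as the law of $\phi_t(K_{<t},Z_{<t},U_t)$, where $\phi_t$ is measurable and $U_t$ is uniform.

Fix a sequence $u=(u_t)$. The recursion $K_t=\phi_t(K_{<t},Z_{<t},u_t)$ makes $K_t$ a function of $Z_{<t}$. These kernels define a law $P_u$ of the records, under which $K_t$ is the conditional law of $Z_t$ in the natural filtration. Averaging over independent uniform $u_t$ recovers the original joint law of $(K,Z)$. The event in (2) depends only on $(K,Z)$, and it has probability at least $1-\delta$ under every $P_u$. ∎

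*Proof of Proposition 4.1.* Embed $A_t-S_t=W(T_t)$ as in (5). The variable $\zeta_t=\Delta T_t-(B_t-\hat p_t)^2$ has conditional mean $-(p_t-\hat p_t)^2\le0$. By (6), with probability at least $1-\eta$, we have $T_t\le\widehat V_t$ for all $t$. On this event, monotonicity of $b^\pm$ shows that $A_t\notin\mathcal C_t$ implies $W(T_t)\notin[-b^-(T_t),b^+(T_t)]$. This proves the first claim.

The second follows from Azuma's inequality for $\sum_{s\le t}(B_s-p_s)^2-V_t$ and the Borel–Cantelli lemma. ∎

### B.2 Necessity of Brownian boundaries

*Proof of Theorem 5.1.* We condition on the shape of the reported limits, let the error run until it leaves them, and then freeze it. We may assume that $\varepsilon<1$ and, by enlarging $C$, that $n$ is large in terms of $\varepsilon$.

*Step 1: finitely many shapes.* Choose $K$ and an integer $L$ such that, with probability at least $1-\varepsilon/2$, Brownian motion on $[0,1]$ stays in $[-K,K]$ and oscillates by at most $\varepsilon/2$ on intervals of length $2/L$. Put $u_i=i/L$. For $0\le i<L$ and each sign $\varsigma\in\{+,-\}$, define

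$$
b_i^\varsigma=\min\{w_t^\varsigma/\sqrt n:\ t\le n,\ V_t\ge u_{i+1}n\},\qquad \min\varnothing=\infty.
$$

If $b_i^\varsigma\le K$, let $\beta_i^\varsigma$ be the least multiple of $\varepsilon/4$ that is at least $b_i^\varsigma+\varepsilon/4$. Otherwise put $\beta_i^\varsigma=\infty$. The array $\beta$ takes at most $(4K/\varepsilon+4)^{2L}$ values. Let

$$
\psi(\beta)=\mathbb P\big(\exists i,\varsigma:\ \varsigma W(u_i)>\beta_i^\varsigma\big).
$$

We claim that $\Psi_{n,\varepsilon}\le\psi(\beta)+\varepsilon/2$. Rescale time by $n$ and work on the event used to choose $K$ and $L$. Suppose that $\varsigma W(u)>w_t^\varsigma/\sqrt n+\varepsilon$ for some $u\le V_t/n$. Since $w_t^\varsigma\ge0$, we have $u\ge1/L$. Choose $i$ with $u_{i+1}\le u<u_{i+2}$. Then $b_i^\varsigma\le w_t^\varsigma/\sqrt n\le K$, and

$$
\varsigma W(u_i)>b_i^\varsigma+\varepsilon/2\ge\beta_i^\varsigma.
$$

This proves the claim.

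Fix an array with $\psi(\beta)>\delta+\varepsilon/2$, and let $E$ be the event that it occurs. It suffices to show that $Q(E)<e^{-cn}$. Suppose otherwise, and put $P=Q(\cdot\mid E)$.

*Step 2: conditioning nearly preserves the variance.* Let $\widetilde A_t$ and $\widetilde V_t$ be the target and variance process under $P$, while $V_t$ keeps its definition under $Q$. Let $d_t$ be the total variation distance between the conditional laws of $Z_t$ under $P$ and $Q$.

The relative entropy of $P$ with respect to $Q$ is $\log(1/Q(E))\le cn$. The chain rule, Pinsker's inequality, and Cauchy–Schwarz give $\mathbb E_P\sum_{t\le n}d_t\le n\sqrt c$. Also, $|\Delta\widetilde V_t-\Delta V_t|\le3d_t$.

Under $P$, embed $\widetilde A_t-S_t=W(T_t)$. By (5) and Doob's inequality, $\mathbb E_P\max_{t\le n}|T_t-\widetilde V_t|=O(\sqrt n)$. Thus, for small $c$ and large $n$,

$$
P\Big(\max_{t\le n}|T_t-V_t|\le\frac{n}{2L}\Big)\ge1-\frac\varepsilon4. \tag{8}
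$$

*Step 3: the error leaves the limits.* Let $\theta$ be the first $t\le n$ at which, for some $(i,\varsigma)$,

$$
V_t<u_{i+1}n\qquad\text{and}\qquad\varsigma(\widetilde A_t-S_t)>(\beta_i^\varsigma-\varepsilon/4)\sqrt n. \tag{9}
$$

Put $\theta=\infty$ if there is no such time. Since $\beta$ is fixed, $\theta$ is a stopping time.

Suppose that the event in (8) holds and that $\varsigma W(u_in)>\beta_i^\varsigma\sqrt n$. Then $i\ge1$ and $\beta_i^\varsigma$ is finite. On $E$ this forces $V_n\ge u_{i+1}n$, and hence $T_n>u_in$. At the first $t$ with $T_t\ge u_in$,

$$
V_t\le T_{t-1}+\frac n{2L}+1<u_{i+1}n,\qquad |W(T_t)-W(u_in)|\le2.
$$

So (9) holds at this time. Therefore $P(\theta\le n)\ge\psi(\beta)-\varepsilon/4>\delta$.

*Step 4: freezing the error.* Enlarge the natural filtration by revealing $Z_1,\dots,Z_n$ at time $\theta$. The conditional means in rounds up to $\theta$ are unchanged. In rounds $\theta<t\le n$ they equal $B_t$. The new target $A^{\mathcal H}$ therefore satisfies

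$$
A_t^{\mathcal H}-S_t=\widetilde A_\theta-S_\theta\qquad(\theta\le t\le n).
$$

On $\{\theta\le n\}$, take $(i,\varsigma)$ from (9), and let $t^*$ attain the minimum defining $b_i^\varsigma$. Since $V_{t^*}\ge u_{i+1}n>V_\theta$, we have $t^*>\theta$. Hence

$$
\varsigma(A^{\mathcal H}_{t^*}-S_{t^*})>b_i^\varsigma\sqrt n=w_{t^*}^\varsigma.
$$

The procedure errs with probability greater than $\delta$, contradicting Lemma 3.2. ∎

*Proof of Corollary 5.2.* We may assume that $\varepsilon<z_{\delta/2}$. On the stated event, the reflection principle gives

$$
\Psi_{n,\varepsilon'}\ge2\Phi\big(-z_{\delta/2}+\varepsilon-\varepsilon'/\sqrt v\big).
$$

This exceeds $\delta+\varepsilon'$ for small $\varepsilon'$, so Theorem 5.1 applies.

For sharpness, let $V_n/n\to\sigma^2$ in probability, and fix $v'>\sigma^2$ and $z>z_{\delta/2}$. Use (3) with $\hat p_t=p_t$ and $b^-=\infty$. Take $b^+=z\sqrt{v'n}$ on $[0,v'n]$ and $b^+=\infty$ afterward. For small $\eta$ the level is $\delta$, and $w_n^+=z\sqrt{v'n}$ with probability tending to one. ∎

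### B.3 The substitution theorem

*Proof of Theorem 5.3.* All constants depend only on $M$. We introduce a hidden state that biases each round slightly, and update it so that it stays independent of the visible past.

*Step 1: matching covariances.* Add to round $t$ a coin $\rho_t$ that, given the past, is Bernoulli$(r_t)$ and independent of $X_t$. Call the resulting law of $(X,\rho)$ the base law. Write $\mathbb E^0_t$ for integration against its kernel in round $t$. The quantities $p_t$ and $r_t$ always refer to this law. Put

$$
Y_t=\rho_t(B_t-p_t),\qquad D_t=Y_t-\Delta N_t.
$$

Both are centered under $\mathbb E_t^0$, and $\|D_t\|\le3$. By admissibility, $Y_t$ and $\Delta N_t$ have equal covariance matrices and a symmetric cross-covariance. Therefore

$$
\mathbb E_t^0[Y_tD_t^\top]=\tfrac12\,\mathbb E_t^0[D_tD_t^\top]. \tag{10}
$$

*Step 2: the hidden state.* Put $\gamma_t=t^{-1/3}/(12M)$. Let $u_0$ be uniform on $(0,1)^M$ and independent of $X_0$. In round $t$, abbreviate

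$$
u=u_{t-1},\qquad v=\mathbf 1-2u,\qquad a=\gamma_tD_t.
$$

Given the whole past, draw $(X_t,\rho_t)$ with density $1+\langle a,v\rangle$ relative to the base kernel. This is a probability density because $\mathbb E_t^0a=0$ and $\sum_m|a_m|\le1/4$.

An independent fair coin selects the increasing or the decreasing order $\prec$ on the coordinates. Define the coordinates of $u_t$ by

$$
u_m'=u_m+\tilde a_mu_m(1-u_m),\qquad \tilde a_m=\frac{a_m}{1+\sum_{j\prec m}a_jv_j}. \tag{11}
$$

Call $X$, $\rho$, and the order coins visible. We show by induction that $u_t$ is uniform and independent of the visible history through time $t$.

Assume this at time $t-1$. Averaging $1+\langle a,v\rangle$ over $u$ gives one, so $(X_t,\rho_t)$ follows the base kernel given the visible past. Given the visible history through time $t$, the density of $u$ is $1+\sum_ma_m(1-2u_m)$. Under this density, $u_m$ has conditional density $1+\tilde a_m(1-2u_m)$ given the preceding coordinates. Formula (11) applies the corresponding conditional distribution functions in turn, so its output is uniform on the cube.

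This completes the induction. It also shows that $X$, and hence $(Z,N)$, has exactly its original law.

*Step 3: a telescoping identity.* Let $\mathcal F_t$ contain all visible and hidden variables through round $t$. Put $x_{m,t}=\log\{u_{m,t}/(1-u_{m,t})\}$. Uniformly in $u$, (11) gives

$$
\begin{aligned}
\Delta x_{m,t}&=\log\{1+\tilde a_m(1-u_m)\}-\log(1-\tilde a_mu_m)\\
&=\tilde a_m-\tfrac12\tilde a_m^2v_m+O(\gamma_t^3)\\
&=a_m-a_m\Big(\sum_{j\prec m}a_jv_j+\tfrac12a_mv_m\Big)+O(\gamma_t^3).
\end{aligned}
$$

Averaged over the two orders, the quadratic term is $-\tfrac12a_m\langle a,v\rangle$. By (10), its conditional mean given $\mathcal F_{t-1}$ is the vector

$$
-\tfrac12\gamma_t^2\,\mathbb E_t^0[D_tD_t^\top]v+O(\gamma_t^3)=-\gamma_t\,\mathbb E[Y_t\mid\mathcal F_{t-1}]+O(\gamma_t^3).
$$

Here we used $\mathbb E[Y_t\mid\mathcal F_{t-1}]=\gamma_t\mathbb E_t^0[Y_tD_t^\top]v$. Dividing by $\gamma_t$ yields

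$$
Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]-\Delta N_t=\frac{\Delta x_t}{\gamma_t}+\xi_t+O(\gamma_t^2), \tag{12}
$$

where $\xi_t$ is an $\mathcal F$-martingale difference of norm $O(\gamma_t)$.

*Step 4: the filtration.* Let $\mathcal H_{t-1}$ be generated by $\mathcal F_{t-1}$, the coin $\rho_t$, and, when $\rho_t=0$, the value of $X_t$. Then $\mathcal F_{t-1}\subseteq\mathcal H_{t-1}\subseteq\mathcal F_t$. For either value of $\rho_t$,

$$
\Delta R_t^{\mathcal H}=Y_t-\mathbb E[Y_t\mid\mathcal H_{t-1}].
$$

The last conditional mean is zero when $\rho_t=0$. When $\rho_t=1$, it is $O(\gamma_t)$, because $B_t-p_t$ is centered under the base kernel and the relative density is $1+O(\gamma_t)$. Thus $\mathbb E[Y_t\mid\mathcal H_{t-1}]-\mathbb E[Y_t\mid\mathcal F_{t-1}]$ is also an $\mathcal F$-martingale difference of norm $O(\gamma_t)$. Absorbing it into $\xi_t$ and summing (12) gives

$$
R_t^{\mathcal H}-N_t=\sum_{s\le t}\frac{\Delta x_s}{\gamma_s}+\sum_{s\le t}\xi_s+O(t^{1/3}).
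$$

By summation by parts, the first sum has norm at most $2\gamma_t^{-1}\max_{0\le s\le t}\|x_s\|$. Every $x_{m,s}$ is standard logistic, so $\mathbb P(|x_{m,s}|>y)\le2e^{-y}$. With probability at least $1-\eta/2$, this maximum is therefore $O(\log(et/\eta))$ for all $t$.

Azuma's inequality and a union bound show that, with probability at least $1-\eta/2$, the second sum is $O\big(t^{1/6}\sqrt{\log(et/\eta)}\big)$ for all $t$. ∎

### B.4 Consequences for valid procedures

*Proof of Corollary 5.4.* Work in the filtration of Theorem 5.3, whose target is $A^{\mathcal H}=S-R^{\mathcal H}$. The first claim follows from that theorem and Lemma 3.2.

For (4), it suffices to show that the event

$$
E=\Big\{\sup_t\operatorname{dist}(A_t^{\mathcal H},\mathcal C_t)=\infty\Big\}
$$

is null. Otherwise, Lévy's zero–one law gives $n$ and an event $F\in\mathcal H_n$ of positive probability with $\mathbb P(E\mid F)>\delta$. Conditioning on $F$ leaves the conditional means after round $n$ unchanged, so it moves every target by at most $n$. Under $\mathbb P(\cdot\mid F)$, the procedure thus errs on $E$. This contradicts Lemma 3.2. ∎

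Conditional bounded convergence turns (4) into the following statement. For almost every record sequence,

$$
\mathbb P\big(\operatorname{dist}(S_t-N_t,\mathcal C_t)\ge t^{2/5}\ \big|\ Z_1,Z_2,\dots\big)\longrightarrow0. \tag{13}
$$

*Proof of Corollary 5.5.* Fix a record sequence for which $\liminf V_t/t>0$ and (4) holds conditionally almost surely with $N=R'$. Suppose that $\sum_j\Phi(-y_j)=\infty$, and let $t_j$ attain $y_j$.

By (7), applied given the records, $-R_t'=W(V_t)+O(t^{1/3})$. Define

$$
E_j=\Big\{W(V_{t_j})>(y_j+2^{-j/7})\sqrt{V_{t_j}}\Big\}.
$$

Since $\mathbb P(E_j)\ge\Phi(-y_j)-2^{-j/7}$, these probabilities have infinite sum. The correlation of $W(V_{t_i})$ and $W(V_{t_j})$ is $O(2^{-|i-j|/2})$. Gebelein's inequality therefore gives

$$
\operatorname{Var}\Big(\sum_{j\le J}\mathbf 1_{E_j}\Big)=O\Big(\sum_{j\le J}\mathbb P(E_j)\Big).
$$

By Chebyshev's inequality, infinitely many $E_j$ occur almost surely. At those times $S_t-R_t'$ exceeds $\sup\mathcal C_t$ by at least a positive multiple of $t^{5/14}$, contradicting (4). ∎

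### B.5 Self-calibrating libraries

*Proof of Theorem 5.6.* Fix a record sequence satisfying the hypotheses and (13) with $N=R'$. Suppose that $\mathcal C_t$ misses some open orthant $O$ for infinitely many $t$. Along a subsequence of these times, $S_t/\sqrt t\to y$ and $V_t/t\to\Sigma$, with $\Sigma$ positive definite.

Given the records, $R'$ has independent bounded increments. By the central limit theorem, $(S_t-R_t')/\sqrt t$ converges along the subsequence to $\mathcal N(y,\Sigma)$. With probability bounded away from zero, $S_t-R_t'$ thus lies in $O$ at distance at least $\sqrt t$ from its complement. This contradicts (13).

Hence $\mathcal C_t$ eventually meets every open orthant. For each $m$, one such orthant makes $m$ the only feasible pipeline, and therefore the oracle. The positive orthant makes every pipeline infeasible. ∎

### B.6 Exact margins

*Proof of Theorem 5.7.* By (7) and the assumption on $V_t$, there is $\kappa'\in(0,\kappa)$ such that

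$$
A_t-S_t=W(\sigma^2t)+O(t^{1/2-\kappa'})\qquad\text{almost surely}. \tag{14}
$$

We decrease $\kappa'$ when needed. All sufficiency arguments use (3) with $b^-=\infty$, $\eta=\delta/2$, and $\hat p_t=p_t$. Under $Q$, we then have $\widehat V_t=\sigma^2t\{1+O(t^{-\kappa'})\}$.

*Permanent certification: sufficiency.* Put $g_0=h$ in the tracking case and $g_0=h/2$ in the open-loop case. Suppose that $I(g_0)<\infty$, so that $g_0$ increases to infinity. Let

$$
g=\max\{1,\min(g_0,2\sqrt\ell)\},
$$

extended as a constant on $[0,1]$. Then $I(g)<\infty$. Set

$$
b^+(u)=K+\sqrt u\,(g-1/g)\big(u/(2\sigma^2)\big).
$$

By Kolmogorov's test, $\Psi(b)\le\delta/2$ for large $K$.

In both cases, eventually $-S_t\ge\sigma\sqrt t\,g(t)-O(t^{1/2-\kappa'})$. For tracking this follows from the definition. For open loop it follows from (14), since $h\ge2g$ and $W(\sigma^2t)\ge-\sigma\sqrt t\,g(t)$ eventually. On the other hand,

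$$
b^+(\widehat V_t)\le\sigma\sqrt t\,\{g(t)-1/g(t)\}+O(t^{1/2-\kappa'}).
$$

Since $1/g\ge1/(2\sqrt\ell)$, eventually $S_t+b^+(\widehat V_t)\le0$.

*Permanent certification: necessity.* Suppose that $I(g_0)=\infty$. Let $g=\max(1,g_0)$ if $h$ is nondecreasing, and let $g$ be the constant $\max(1,g_0(1))$ otherwise. Then $g\ge g_0$ and $I(g+1/g)=\infty$.

Take $N=R$ for tracking and $N=-R$ for open loop. By (14), up to $O(t^{1/2-\kappa'})$,

$$
S_t-N_t=
\begin{cases}
W(\sigma^2t)-\sigma\sqrt t\,g_0(t),&\text{tracking},\\[2pt]
2\{-W(\sigma^2t)-\sigma\sqrt t\,g_0(t)\},&\text{open loop}.
\end{cases}
$$

By Kolmogorov's test, each of $\pm W(\sigma^2t)$ exceeds $\sigma\sqrt t\,(g+1/g)(t)$ for arbitrarily large real $t$. At these times $g(t)\le2\sqrt{\ell(t)}$ eventually, by the law of the iterated logarithm. Rounding $t$ down changes $W(\sigma^2t)$ by $O(\sqrt{\log t})$.

Hence $S_t-N_t\ge t^{2/5}$ at infinitely many integer times, almost surely. By (4), almost surely only finitely many of these times are certified.

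*Recurrent certification: sufficiency.* It suffices, for each $\delta$ and $k$, to construct a level-$\delta$ procedure that certifies after time $k$ with probability at least $1-\delta$. Intersect the $k$th such procedure, taken at level $\delta2^{-k}$, over all $k\ge1$. The result has level $\delta$ and certifies infinitely often by the Borel–Cantelli lemma.

For tracking with $h$ unbounded, take $b^+=z_{\delta/4}\,\sigma\sqrt{2n}$ on $[0,2\sigma^2n]$ and $b^+=\infty$ afterward. Then $\Psi(b)=\delta/2$. Since $h(n)\to\infty$, certification at time $n$ has probability tending to one.

For open loop, let $G_n=\sup_{\sqrt n\le t\le n}W(\sigma^2t)/(\sigma\sqrt t)$. By the Darling–Erdős theorem, there is $x$ such that, for large $n$,

$$
\mathbb P\big(|G_n-a_n|>x/\sqrt{\ell(n)}\big)\le\delta/4.
$$

Put $z=a_n+x/\sqrt{\ell(n)}$. Take $b^+(u)=z\sqrt{\max(u,\sigma^2\sqrt n)}$ for $u\le2\sigma^2n$, and $b^+=\infty$ afterward. Since $z\to\infty$, crossings on $[0,\sigma^2\sqrt n]$ or $[\sigma^2n,2\sigma^2n]$ have probability $o(1)$. Thus $\Psi(b)\le\delta/2$ for large $n$.

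Let $h_n=\min_{[\sqrt n,n]}h$. With maxima taken over integers in $[\sqrt n,n]$, (14) gives

$$
\max_t\frac{-S_t}{\sigma\sqrt t}\ge G_n+h_n-O(n^{-\kappa'/2}),\qquad
\max_t\frac{b^+(\widehat V_t)}{\sigma\sqrt t}\le z+O(n^{-\kappa'/2}).
$$

By the hypothesis and monotonicity of $h$, we have $h_n\sqrt{\ell(n)}\to\infty$ along a subsequence. Along it, certification in $[\sqrt n,n]$ has probability at least $1-\delta/4-o(1)$.

*Recurrent certification: necessity.* For tracking with $h$ bounded, apply Theorem 5.6.

For open loop, suppose that $h(t)=O(\ell(t)^{-1/2})$. We rotate the error slightly toward its tangent copy. Choose $\varphi_s\in[0,\pi/2]$ with $\sin^2\varphi_s=1/\ell(s)$, and put

$$
N_t=\sum_{s\le t}\big(\cos\varphi_s\,\Delta R_s+\sin\varphi_s\,\Delta R_s'\big).
$$

This martingale is admissible, and

$$
S_t-N_t=A_t+\sum_{s\le t}(1-\cos\varphi_s)\Delta R_s-\sum_{s\le t}\sin\varphi_s\,\Delta R_s'. \tag{15}
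$$

The first two terms depend only on the records. The first is $O(\sqrt{t/\ell(t)})$ by assumption. The second is a martingale with increments bounded by $1/\ell(s)$, and $\sum_{s\le t}\ell(s)^{-2}=O(t/\ell(t)^2)$. Azuma's maximal inequality at dyadic times and the Borel–Cantelli lemma show that it too is $O(\sqrt{t/\ell(t)})$ almost surely.

Given the records, the last sum in (15) has independent, centered, bounded terms and variance at least $V_t/\ell(t)$. By the central limit theorem, for almost every record sequence,

$$
\liminf_{t\to\infty}\ \mathbb P\Big(S_t-N_t\ge\sqrt{t/\ell(t)}\ \Big|\ Z_1,Z_2,\dots\Big)>0.
$$

At a certified time, $\mathcal C_t\subseteq(-\infty,0]$. Infinitely many certified times would therefore contradict (13). ∎
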